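# The Exchange Rate Between Sigmoid and Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigmoid attention applies an element-wise sigmoid where standard attention applies a row-wise softmax. Both give universal approximators, and they perform alike in experiments. We ask what it costs to compute one head of either kind using only heads of the other kind. The simulator reads a static key–value cache of length $n$ and may use arbitrary embeddings, weights and computation between heads. The value dimension and bit precision of its heads are at most $B$. For bounded key dimension, we prove that both costs are $\Theta(\log n/\log B)$, but in different resources. One sigmoid head costs that many softmax *heads*, and depth does not help. One softmax head costs that many sigmoid *layers*, even with $B$ heads in each. The first lower bound combines a rank-reduction argument with a Fourier estimate for point–line incidences. The second cost disappears if the sigmoid output is normalized before it is rounded, which gives hybrid-norm a role beyond stabilizing training.

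## 1 Introduction

Ramapuram et al. (2024) study sigmoid attention as a replacement for softmax attention. They prove universal approximation and report matching performance in language, vision and speech. They also supply a GPU kernel, FlashSigmoid, which dispenses with the row maximum and row sum tracked by FlashAttention (Dao, 2023).

Their paper contains two hints that the mechanisms differ. Its universality proof cannot directly reproduce the max-minus-min operation of Yun et al. (2020), and uses a sum over keys beyond a threshold instead. Its largest models also need an extra normalization of the attention output, called hybrid-norm. This suggests a quantitative question: *how many calls to one kernel does it take to implement the other?* To our knowledge, this has not been determined in either direction. **We prove the following.**

1. One sigmoid head of dimension three counts the marked pixels above a line. With bounded key dimension, this takes $\Omega(\log n/\log B)$ softmax calls, even with adaptive queries and unbounded weights (Sec. 3.1).
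2. That many parallel softmax calls suffice for every sigmoid head of bounded dimension and polynomially bounded logits (Sec. 3.1).
3. One softmax head costs $\Theta(\log n/\log B)$ sequential rounds of sigmoid calls, but only one call if the output is normalized (Sec. 3.2).

## 2 Attention Kernels as Subroutines

Let $z=(z_1,\dots,z_n)$ be a sequence of tokens, and let $\sigma(u)=(1+e^{-u})^{-1}$. A *cache* is a pair of arbitrary maps assigning to $(j,z_j)$ a key $\mathbf k_j\in\mathbb R^r$ and a value $\mathbf v_j\in[-1,1]^w$. A *call* supplies a query $\mathbf q\in\mathbb R^r$, which defines logits $u_j=\langle\mathbf q,\mathbf k_j\rangle$. The two kernels return

$$
\text{softmax:}\quad O=\frac{\sum_j e^{u_j}\mathbf v_j}{\sum_j e^{u_j}}\ \text{ and }\ L=\log\sum_j e^{u_j},
\qquad\quad
\text{sigmoid:}\quad O=\sum_j\sigma(u_j)\mathbf v_j .
$$

These are the outputs of FlashAttention-2 and FlashSigmoid. A bias $b$, such as $b=-\log n$, takes one key coordinate.

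**Definition 2.1.** A softmax or sigmoid *program* has a fixed list of $H\ge1$ caches, divided into $D$ rounds, and calls each once. It is given a position $i$ and the token $z_i$. Its queries are arbitrary functions of $(i,z_i)$ and the answers from earlier rounds. Its output is an arbitrary function of $(i,z_i)$ and all answers.

The program *computes $F$ to error $\Delta$ at precision $p$* if, for all $i$ and $z$, its output is within $\Delta$ of $F_i(z)$ in each coordinate whenever every returned number is perturbed by at most $2^{-p}$. Its *size* is $B=\max\{r,w,p,\lceil\log_2n\rceil\}$.

A self-attention layer with $H$ heads, any positional embedding and any token-wise networks around it is a one-round program. A stack of $D$ cross-attention layers over such embeddings is a $D$-round program. If its output is $\Lambda$-Lipschitz in perturbations of the head outputs, precision $\log_2(\Lambda/\Delta)$ adds error at most $\Delta$.

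A head to be simulated has *order $d$* if its key and value dimensions are at most $d$, its values have entries in $[-1,1]$, and its queries, keys and bias have entries of magnitude at most $n^d$. Throughout, $n$ is a sufficiently large perfect square. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 The Cost of Exchanging the Kernels

### 3.1 How Many Softmax Heads Is a Sigmoid Head Worth?

Regard $z\in\{0,1\}^n$ as a $\sqrt n\times\sqrt n$ image on $\Omega=[0,1)^2$, and let $\mathbf x_j$ be the lower-left corner of pixel $j$. Define

$$
t(\xi,\eta)=\xi_2+\eta_2-\xi_1\eta_1,\qquad
\mathrm{HP}_i(z)=\sum_{j:\ t(\mathbf x_i,\mathbf x_j)>0}z_j .
$$

Each pixel thus names a line and asks how many marked pixels lie above it.

One sigmoid head of order 3 solves this task. Embed the tokens as $(1,\mathbf x_j,z_j)$, and use values $z_j$ and logits $n^2\big(t(\mathbf x_i,\mathbf x_j)-\frac1{2n}\big)$. Since $t(\mathbf x_i,\mathbf x_j)\in\frac1n\mathbb Z$, the error is at most $n^2e^{-n/2}$ for any bias $|b|\le\log n$.

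**Theorem 3.1 (Sigmoid from softmax).**

*(a) If a softmax program with any number of rounds computes $\mathrm{HP}$ to error $\varepsilon n$, where $1/n\le\varepsilon<1$, then*

$$
H\ \ge\ \frac{c\,\log(1/\varepsilon)}{r^4\log B}.
$$

*(b) Let $(\log n)^{2d+6}\le B\le n$. Every sigmoid head of order $d$ is computed to error $1/n$ by a one-round softmax program of size at most $B$, with $r\le(d+1)^2$ and $H=O_d(\log n/\log B)$.*

For fixed $d\ge3$ and fixed $r\ge(d+1)^2$, the worst-case cost is therefore $\Theta(\log n/\log B)$. At polylogarithmic size this is $\Theta(\log n/\log\log n)$. With a constant number of heads, the size must be polynomial in $n$.

Part (a) is proved in App. C and part (b) in App. D. We outline the lower bound here.

**Softmax only sees a band of logits.** After subtracting a reference level from each row and setting aside a few top keys, a call can only see pairs whose shifted logit satisfies $|M|\le T$, for a modest $T$. On a submatrix where it sees every pair, its weights are close to a low-rank matrix. On a submatrix where it sees none, they are close to zero. We find a submatrix where every call is in one of these two states, while the half-plane pattern has full rank.

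We say that a function $M$ on a product set has *rank at most $\rho$* if $M(\xi,\eta)=\langle u(\xi),v(\eta)\rangle$ for Borel maps $u,v$ that take finitely many values in $\mathbb R^\rho$. We write $|E|$ for Lebesgue measure.

**Proposition 3.2.** *Let $J,r,m\ge1$ be integers and $T>0$. Let $M_1,\dots,M_J$ have rank at most $r$ on $\Omega\times\Omega$, and let $E\subset\Omega\times\Omega$ be Borel with $|E|\le(2Jrm)^{-CJr^2}$. Then there are $\xi^1,\dots,\xi^m,\eta^1,\dots,\eta^m\in\Omega$ such that:*

1. *$t(\xi^k,\eta^l)$ is positive for $k\le l$ and negative for $k>l$;*
2. *no pair $(\xi^k,\eta^l)$ lies in $E$;*
3. *for each $h$, either $|M_h|>T$ on all these pairs, or $|M_h|\le(3r)^rT$ on all of them.*

**A band cannot follow the boundary of a half-plane.** The proof, in App. B, passes to a rectangle where the approximate ranks of the $M_h$ cannot be cheaply reduced. If $M_h$ still has positive approximate rank there, its band lies almost entirely in a set $\{g(\eta)\le f(\xi)\}$ that contains few incidences $t=0$. A Fourier estimate shows that such a set also contains few pairs *near* $t=0$. The triangular pattern is found among these near-incidences. No bound on the entries of $M_h$ is used.

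### 3.2 What Does the Row-Wise Reduction Buy?

For nonzero $z\in\{0,1\}^n$, let $\mathrm{LAST}(z)=(-1)^{\max\{j:\,z_j=1\}}$, the ODD-MAX-BIT function of Beigel (1994). One softmax head of order 1, with logits $njz_j$ and values $(-1)^j$, computes it to error $2ne^{-n}$.

**Theorem 3.3 (Softmax from sigmoid).**

*(a) Suppose a sigmoid program with $D$ rounds and at most $h$ calls per round computes $\mathrm{LAST}$ to error less than 1 on nonzero inputs. Then, whatever its key dimension,*

$$
hw\,(p+\log n)\ \ge\ c\,n^{1/D}.
$$

*(b) For $2\le h\le n$, every softmax head of order $d$ is computed to error $1/n$ by a sigmoid program with at most $h$ calls per round, $D=O_d(\log n/\log h)$, $r,w\le d+1$ and $p=O_d(\log n)$.*

The proof is in App. E. With $h=B$, and $B$ in the range of Theorem 3.1(b), the cost is $\Theta(\log n/\log B)$ rounds. The program in (b) spends these rounds searching for the row maximum.

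**Hybrid-norm removes this cost.** Suppose the sigmoid kernel returns $O/\|O\|_2$, normalized before any perturbation. Let the target logits lie in $[-U,U]$. Use values $(\mathbf v_j,1)$ and bias $-U-2\log n$. The weights are then proportional to $e^{u_j}$, up to factors in $[1-n^{-2},1]$. The last output coordinate is at least $(d+1)^{-1/2}$. Dividing by it recovers the softmax head to error $1/n$, with one call at precision $O_d(\log n)$.

## 4 Related Work

Wortsman et al. (2023) and Ramapuram et al. (2024) study pointwise replacements for softmax. Yan et al. (2025) compare the sample complexities of sigmoid and softmax attention. Ran-Milo (2026) gives a task on which softmax must form an attention sink while ReLU attention need not. These results do not bound the cost of simulation.

Size lower bounds for attention often use two-party communication (Sanford et al., 2023). That reduction does not yield Theorem 3.1, because $\mathrm{HP}_i$ has an $O(\log n)$-bit protocol across every split of the tokens. Rajaraman et al. (2026) prove an exact head hierarchy in any dimension. It requires a linear read-out, and their hard function, parity, takes one call in our model.

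The closest work on the geometry of softmax is algorithmic. Truncation to a band followed by polynomial approximation is used by Gupta et al. (2025). Huang and Chen (2026) cover the band with sampled blocks, and contrast planar attention with semigroup half-plane aggregation. Their comparison concerns query time in the same dimension. Ours bounds the number of calls under arbitrary re-embedding.

Assadi et al. (2020) prove that finding a nonzero coordinate in $D$ rounds needs $n^{1/D}-1$ linear queries in some round. Their bound is for nonnegative real vectors and does not hold for Boolean ones. Theorem 3.3(a) is a finite-precision Boolean counterpart for the last nonzero coordinate.

Several of our tools are classical. Lemma B.1 uses maximum-volume bases and the leave-one-out argument of sample compression. The sets $\{g\le f\}$ are essentially the basic relations of Basit et al. (2021); see Chernikov and Mennen (2022) for related questions on expressing geometric relations by simpler ones. Lemma B.2 adapts the standard Fourier estimate for projections of Frostman measures (Mattila, 2015). Rescaling to a well-spread configuration and then comparing incidences across scales follows Cohen et al. (2024). Approximation by Gaussians at geometric scales is standard (Beylkin and Monzón, 2005).

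## 5 Conclusion

Over a static cache, at bounded key dimension and subpolynomial size, neither kernel replaces the other at constant cost. Softmax needs $\Theta(\log n/\log B)$ heads to sum over a half-space. Sigmoid needs as many layers to locate a row maximum. Normalizing the sigmoid output removes the second cost.

## References

- S. Assadi, D. Chakrabarty, S. Khanna. Graph connectivity and single element recovery via linear and OR queries. arXiv:2007.06098, 2020.
- A. Basit, A. Chernikov, S. Starchenko, T. Tao, C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. *Forum Math. Sigma*, 2021.
- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.
- G. Beylkin, L. Monzón. On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.*, 2005.
- A. Chernikov, A. Mennen. Semi-equational theories. arXiv:2204.13790, 2022.
- A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. arXiv preprint, 2024.
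- T. Dao. FlashAttention-2. arXiv:2307.08691, 2023.
- S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
- Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension. arXiv:2611.06055, 2026.
- P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge, 2015.
- R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- J. Ramapuram et al. Theory, analysis, and best practices for sigmoid self-attention. arXiv:2409.04431, 2024.
- Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers. arXiv:2603.11487, 2026.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
- M. Wortsman, J. Lee, J. Gilmer, S. Kornblith. Replacing softmax with ReLU in vision transformers. arXiv preprint, 2023.
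- F. Yan et al. Sigmoid self-attention has lower sample complexity than softmax self-attention. arXiv:2502.00281, 2025.
- C. Yun et al. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

# Appendices

## A Limitations

1. The caches are static. The lower bounds do not cover deep self-attention, where a key can depend on other tokens.
2. Theorem 3.1(a) is tight for bounded $r$ and becomes trivial once $r^4\ge\log n/\log B$. Whether it extends to polylogarithmic key dimension is open.
3. Theorem 3.3(a) relies on absolute output precision, as the remark on hybrid-norm shows.
4. The results concern deterministic worst-case computation. The constants are not optimized and give no prediction at practical sequence lengths.

## B Proof of Proposition 3.2

Fix $\kappa=1/40$ and $\theta=\kappa/(3+\kappa)$.

### B.1 Covering a Band by Blocks of Lower Rank

**Lemma B.1.** *Let $M$ have rank at most $\rho\ge1$ on a product $X\times Y$ of probability spaces, and let $0<\gamma<1$. There are partitions of $X$ and $Y$ into at most $(3\rho/\gamma)^\rho$ classes each, and functions $f$ on $X$ and $g$ on $Y$ constant on classes, such that $Z=\{g(\eta)\le f(\xi)\}$ satisfies:*

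*(i) $\{|M|\le1\}\setminus Z$ has probability at most $\gamma$;*

*(ii) on each product of classes contained in $Z$, $M$ is uniformly within $\rho$ of a function of rank at most $\rho-1$.*

*Proof.* Write $M=\langle u,v\rangle$. For a set $V$ of values of $v$, choose within $V$ a basis of $\operatorname{span}V$ of maximum volume, breaking ties by a fixed order on subsets. Let $P(V)$ consist of the combinations of this basis with coefficients in $[-1,1]$. Cramer's rule gives $V\subset P(V)$. Deleting vectors outside the basis does not change the choice.

Sample $\eta^1,\dots,\eta^\ell$ independently, with $\ell=\lfloor\rho/\gamma\rfloor$, and put

$$
P_\xi=P\big(\{v(\eta^l):|M(\xi,\eta^l)|\le1\}\big).
$$

Fix $\xi$ and draw one more sample. Call an index $l\le\ell+1$ essential if $|M(\xi,\eta^l)|\le1$ but $v(\eta^l)$ lies outside the parallelepiped built from the other $\ell$ samples. Choose one index for each basis vector of the full sample. No other index is essential, so at most $\rho$ are. By symmetry, the last index is essential with probability at most $\rho/(\ell+1)\le\gamma$. Hence we can fix the $\ell$ samples so that

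$$
\Pr\big[\,|M(\xi,\eta)|\le1,\ v(\eta)\notin P_\xi\,\big]\le\gamma .
$$

At most $(\ell+1)^\rho\le(2\rho/\gamma)^\rho$ bases occur. Classify $\xi$ by its basis, and let $f(\xi)$ be the $\rho$-dimensional volume of $P_\xi$. Assign $\eta$ to a parallelepiped of least volume among those that occur and contain $v(\eta)$, and let $g(\eta)$ be that volume. If there is none, put $\eta$ in one further class with $g=\infty$. Since $v(\eta)\in P_\xi$ implies $g(\eta)\le f(\xi)$, (i) holds.

Consider a product of classes with $g\le f$. If $g=0$, its vectors $v(\eta)$ lie in a proper subspace, and (ii) follows. Otherwise the two bases form invertible matrices $A$ (for $\xi$) and $A'$ (for $\eta$), with $|\det(A^{-1}A')|=g/f\le1$. Write

$$
M=\big\langle A^{\top}u,\ (A^{-1}A')\,A'^{-1}v\big\rangle .
$$

Both $A^\top u$ and $A'^{-1}v$ lie in $[-1,1]^\rho$. The least singular value of $A^{-1}A'$ is at most 1. Setting it to zero lowers the rank and changes $M$ by at most $\rho$. ∎

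### B.2 Comparing Incidences with Near-Incidences

**Lemma B.2.** *Let $\mu,\nu$ be measures on $[-4,4]^2$ of mass at most 1 that give mass at most $C\ell^{2-\kappa}$ to every axis-parallel square of side $\ell$. Let $Z=\{g(\eta)\le f(\xi)\}$, where $f$ and $g$ each take at most $N\ge2$ values. The image of $(\mu\times\nu)|_Z$ under $t$ has a continuous density $\Phi_Z$, with*

$$
\Phi_Z\le C\log N,\qquad|\Phi_Z(\tau)-\Phi_Z(0)|\le C(\log N)\,|\tau|^{1/2-\kappa}.
$$

*Proof.* First replace $\mathbf 1_Z$ by a product $\phi(\xi)\psi(\eta)$ with $|\phi|,|\psi|\le1$. The image measure has Fourier transform $\widehat\Phi(\lambda)=\iint e^{-i\lambda t}\phi\psi\,d\mu\,d\nu$. For $\Lambda\ge1$, choose $|\omega|\le1$ supported on $\Lambda\le|\lambda|\le2\Lambda$ so that

$$
\int_{\Lambda\le|\lambda|\le2\Lambda}|\widehat\Phi|=\int F\phi\,d\mu,\qquad
F(\xi)=\int\omega(\lambda)e^{-i\lambda\xi_2}\,\widehat{\psi\nu}(-\lambda\xi_1,\lambda)\,d\lambda .
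$$

Apply Plancherel in $\xi_2$, and substitute $\zeta=(-\lambda\xi_1,\lambda)$, which has Jacobian $|\lambda|$. Then

$$
\int_{|\xi_1|\le5}|F|^2\,d\xi
\le\frac C\Lambda\int|\widehat{\psi\nu}(\zeta)|^2e^{-|\zeta|^2/4\Lambda^2}d\zeta
\le C\Lambda\iint e^{-\Lambda^2|\eta-\eta'|^2}d\nu\,d\nu
\le C\Lambda^{\kappa-1}.
$$

The same bound holds for $\Lambda^{-|\alpha|}\partial^\alpha F$ with $|\alpha|\le2$, since this only multiplies $\omega$ and $\psi$ by bounded factors. On a square $S$ of side $1/\Lambda$, the Sobolev inequality gives

$$
\sup_S|F|^2\le C\Lambda^2\sum_{|\alpha|\le2}\int_S|\Lambda^{-|\alpha|}\partial^\alpha F|^2 .
$$

Multiply by $\mu(S)\le C\Lambda^{\kappa-2}$ and sum over a grid of squares to get $\int|F|^2d\mu\le C\Lambda^{2\kappa-1}$. The dyadic integral of $|\widehat\Phi|$ is thus at most $C\Lambda^{\kappa-1/2}$. Also $|\widehat\Phi|\le1$. Fourier inversion and $|e^{i\lambda\tau}-1|\le\min(2,|\lambda\tau|)$ now give both bounds without the factor $\log N$.

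For $Z$ itself, number the at most $2N$ values of $f$ and $g$ in increasing order. Split $Z$ according to the first binary digit at which the two numbers differ, with one more part for equality. Each of these $O(\log N)$ parts is a union of rectangles $X_l\times Y_l$, with the $X_l$ disjoint and the $Y_l$ disjoint. Its indicator is the average of $(\sum_l\epsilon_l\mathbf 1_{X_l})(\sum_l\epsilon_l\mathbf 1_{Y_l})$ over independent signs $\epsilon_l$, so the product case applies. ∎

### B.3 Choosing a Rectangle

A *rectangle* is a Borel product $R=X\times Y\subset\Omega\times\Omega$ of positive measure. Define the incidence measure, the spread and the quality by

$$
I(Z)=\iint\mathbf 1_Z\big(\xi,(x,\xi_1x-\xi_2)\big)\,d\xi\,dx,\qquad
\delta(R)=\sup_R|t|,\qquad
Q(R)=\frac{I(R)}{|R|^\theta\,\delta(R)^{2-\kappa}} .
$$

The measure $I$ is symmetric in $\xi$ and $\eta$ and vanishes on null products. By continuity of translation in $L^1$, the image of Lebesgue measure on $R$ under $t$ has a continuous density, whose value at 0 is $I(R)$.

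**Normal coordinates.** Pick $(\xi^0,\eta^0)\in R$, and put $\delta=\delta(R)$ and $a=\sup_X|\xi_1-\xi_1^0|$. We have

$$
t(\xi,\eta)=t(\xi,\eta^0)+t(\xi^0,\eta)-t(\xi^0,\eta^0)-(\xi_1-\xi_1^0)(\eta_1-\eta_1^0).
$$

The last product is therefore at most $4\delta$ in magnitude on $R$. The affine coordinates

$$
\xi'=\Big(\frac{\xi_1-\xi_1^0}{a},\ \frac{t(\xi,\eta^0)}\delta\Big),\qquad
\eta'=\Big(\frac{a(\eta_1-\eta_1^0)}\delta,\ \frac{t(\xi^0,\eta)-t(\xi^0,\eta^0)}\delta\Big)
$$

map $X$ and $Y$ into $[-4,4]^2$. They divide $t$ by $\delta$, incidence measure by $\delta^2$, and product measure by $\delta^3$. The image $R'=X'\times Y'$ satisfies $I(R')\le8\min(|X'|,|Y'|)\le8|R'|^{1/2}$. Since $\kappa-3\theta=\kappa\theta$ and $|R'|\le C$,

$$
Q(R)\le8\,\delta^{\kappa\theta}|R'|^{1/2-\theta}\le C|R|^{\kappa\theta/3}.\tag{1}
$$

**The choice.** Let $C_1$ be a large multiple of 10, fixed in B.4, and set

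$$
s=(2Jrm)^{-C_1},\quad K=s^{-1/10},\quad\gamma=s^2,\quad N=(3r/\gamma)^r,\quad\beta=\gamma/N^2 .
$$

Put $T_\rho=(3r)^{r-\rho}T$. Let $\rho_h(R)\in\{0,\dots,r\}$ be the least $\rho$ such that $M_h$ is uniformly within $T_\rho$ on $R$ of a function of rank at most $\rho$. Let $\rho(R)=\sum_h\rho_h(R)$. These numbers do not increase under restriction.

Choose $R_0=X_0\times Y_0$ for which $Q(R_0)\beta^{\rho(R_0)}$ is at least half its supremum, which is finite by (1). Comparison with $\Omega\times\Omega$ gives $Q(R_0)\ge c\beta^{Jr}$. By (1), $|R_0|\ge c\beta^{3Jr/(\kappa\theta)}$. Since $\log(1/\beta)\le CC_1r\log(2Jrm)$, a large enough constant in the proposition, chosen after $C_1$, ensures

$$
|E|\le\gamma|R_0|.\tag{2}
$$

From now on we use the normal coordinates of $R_0$, so $\delta(R_0)=1$. Every rectangle $R\subset R_0$ satisfies

$$
\frac{I(R)}{I(R_0)}\le2\Big(\frac{|R|}{|R_0|}\Big)^{\theta}\delta(R)^{2-\kappa}\,\beta^{\rho(R_0)-\rho(R)} .\tag{3}
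$$

**Both sides are well spread.** The marginals of $I|_{R_0}$ have densities on $X_0$ and $Y_0$. Let $X$ and $Y$ be the sets where these densities are at least a quarter of their respective averages. Then $I(X\times Y)\ge I(R_0)/2$. Put

$$
d\mu=\mathbf 1_X\,d\xi/|X_0|,\qquad d\nu=\mathbf 1_Y\,d\eta/|Y_0| .
$$

For a square $S$ of side $\ell$ and center $c_S$, let $X_S=\{\xi\in X_0:|t(\xi,c_S)|\le3\ell\}$. For $\eta\in S$ we have $|t(\xi,\eta)-t(\xi,c_S)|\le3\ell$. So every incidence in $X_0\times S$ has $\xi\in X_S$, and $|t|\le6\ell$ on $X_S\times S$. By (3),

$$
\tfrac14\nu(S)\,I(R_0)\le I\big(X_S\times(Y\cap S)\big)\le2(6\ell)^{2-\kappa}I(R_0).
$$

The same argument applies to $\mu$, so Lemma B.2 is available. Taking $f=g=0$ in it gives $I(X\times Y)\le C|R_0|$.

**Few near-incidences lie in a band.** Suppose $\rho=\rho_h(R_0)\ge1$, and let $\widetilde M$ be the corresponding approximation of $M_h$. If $|M_h|\le T$, then $|\widetilde M|\le2T_\rho$. Apply Lemma B.1 to $\widetilde M/(2T_\rho)$, with normalized Lebesgue measure on $R_0$. It gives a set $Z_h$ covering $\{|M_h|\le T\}$ up to $(\mu\times\nu)$-measure $\gamma$.

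The set $Z_h$ consists of at most $N^2$ blocks. On each, $M_h$ is within $(2\rho+1)T_\rho\le T_{\rho-1}$ of rank $\rho-1$. By (3), each block has incidence measure at most $2\beta I(R_0)$. Hence

$$
\Phi_{Z_h}(0)\le\frac{I(Z_h)}{|R_0|}\le\frac{2\gamma I(R_0)}{|R_0|}\le C\gamma .
$$

Let $W$ be the union of $E$ and the sets $\{|M_h|\le T\}$ with $\rho_h(R_0)\ge1$. Integrating the second bound of Lemma B.2, and using (2) and $\gamma=s^2$, gives

$$
(\mu\times\nu)\big(W\cap\{|t|\le7Ks\}\big)\le CJ(\log N)(Ks)^{3/2-\kappa}.\tag{4}
$$

If $\rho_h(R_0)=0$, then $|M_h|\le(3r)^rT$ throughout $R_0$. It remains to find the triangular pattern in $R_0\setminus W$.

### B.4 Extracting the Triangular Pattern

Tile $[-4,4]^2$ by $64/s^2$ squares of side $s$. Give a tile $S$ the weight $\pi(S)=I(X\times(Y\cap S))/I(X\times Y)$. By (3),

$$
\pi(S)\le C\big(\mu(X_S)\nu(S)\big)^\theta s^{2-\kappa}.\tag{5}
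$$

Call $S$ *heavy* if $\pi(S)\ge s^2/128$. Heavy tiles carry at least half the weight, so by (5) there are at least $cs^{\kappa-2}$ of them. Also by (5), each satisfies $\mu(X_S)\nu(S)\ge cs^{3+\kappa}$.

We know that $\nu(S)\le Cs^{2-\kappa}$. The set $X_S$ is covered by $C/s$ squares of side $s$, so $\mu(X_S)\le Cs^{1-\kappa}$. Thus every heavy tile has

$$
\mu(X_S)\ge cs^{1+2\kappa},\qquad\nu(S)\ge cs^{2+2\kappa}.\tag{6}
$$

Cut each column of tiles into stacks of $K$ consecutive tiles. For small enough $c$, stacks with fewer than $cKs^\kappa$ heavy tiles contain at most half of all heavy tiles. There are therefore at least $cs^{\kappa-2}/K$ other stacks. By (4), one of them, $\mathcal S$, satisfies

$$
(\mu\times\nu)\{(\xi,\eta)\in W:\ \eta\in\mathcal S,\ |t|\le7Ks\}\le CJ(\log N)\,K^{5/2}s^{7/2-2\kappa}.\tag{7}
$$

This stack has at least $cs^{-3/40}\ge14m$ heavy tiles when $C_1$ is large. Choose heavy tiles $S_1,\dots,S_{2m}$ in it whose centers have heights $y_1<\dots<y_{2m}$, at least $7s$ apart. The sets $X_{S_k}$ are disjoint, and

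$$
|t(\xi,\eta)-(y_l-y_k)|\le6s\qquad\text{on }X_{S_k}\times S_l .
$$

Independently draw $\xi^k$ from $\mu$ conditioned on $X_{S_{2k-1}}$, and $\eta^l$ from $\nu$ conditioned on $S_{2l}$. Then $t(\xi^k,\eta^l)$ has the required sign and magnitude at most $7Ks$. By (6) and (7), the expected number of pairs in $W$ is at most

$$
CJ(\log N)\,K^{5/2}s^{1/2-6\kappa}=CJ(\log N)\,s^{1/10}.
$$

Since $\log N\le Cr\log(r/s)$, this is below 1 for a large absolute $C_1$. Some draw therefore avoids $W$. ∎

## C Proof of Theorem 3.1(a)

We may assume $H\le B\le n^{1/10}$, as otherwise the claim holds for small $c$. Let $C_2$ be a large integer constant, and set

$$
m=B^{C_2r^2},\qquad\zeta=2^{-p-2}/n,\qquad A_{ij}=\mathbf 1[t(\mathbf x_i,\mathbf x_j)>0].
$$

### C.1 Removing Adaptivity and Normalization

Fix $i$. Run the program on a uniform $z\in\{0,1\}^n$, rounding each answer to the nearest multiple of $2^{-p}$. Each coordinate of $O$ has at most $2^{p+1}+1$ outcomes. Given the query, $L$ lies within $\log n$ of one of $2n$ possible logits. So there are at most $2^G$ transcripts, including the bit $z_i$, where $G=\lceil CB^3\rceil$.

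Fix a transcript of probability at least $2^{-G}$. It determines the output and the queries $\mathbf q_{i1},\dots,\mathbf q_{iH}$.

For each call $h$, score position $j$ by $\max_{e\in\{0,1\}}\langle\mathbf q_{ih},\mathbf k_h(j,e)\rangle$. Select $2G$ positions of highest score, and let $\tau_{ih}$ be the least selected score. Let $E_i^0$ consist of $i$ and the positions selected for all $h$.

Call $z$ *anchored* if, for each $h$, some selected position has actual logit at least $\tau_{ih}$. This fails with probability at most $H2^{-2G}\le2^{-G-2}$.

Having done this for every $i$, define $2H$ matrices of rank at most $r+1$ by

$$
M^{h,e}_{ij}=\langle\mathbf q_{ih},\mathbf k_h(j,e)\rangle-\tau_{ih}.
$$

Their entries are nonpositive for $j\notin E_i^0$. With $\tilde{\mathbf v}_h=(\mathbf v_h,1)$, put

$$
\mathbf a_{ij}=\Big(\exp(M^{h,1}_{ij})\,\tilde{\mathbf v}_h(j,1)-\exp(M^{h,0}_{ij})\,\tilde{\mathbf v}_h(j,0)\Big)_{h\le H}\in\mathbb R^{H(w+1)} .
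$$

**Lemma C.1.** *Let $z$ be anchored and produce the fixed transcript. If $z'$ agrees with $z$ on $E_i^0$ and $\|\sum_j(z'_j-z_j)\mathbf a_{ij}\|_\infty\le n\zeta$, then $|\mathrm{HP}_i(z')-\mathrm{HP}_i(z)|\le2\varepsilon n$.*

*Proof.* Scale the numerator and denominator of call $h$ by $\exp(-\tau_{ih})$. Both change by at most $2^{-p-2}$ between $z$ and $z'$, and the denominator is at least 1 on both inputs. So $O$ and $L$ change by at most $2^{-p-1}$. The rounding error was also at most $2^{-p-1}$. The same transcript is thus a legal run on $z'$, and its output is correct for both inputs. ∎

### C.2 Discarding a Small Set of Positions

Let $S$ be a set of $m$ positions disjoint from $E_i^0$. Call $y\in\{0,1\}^S$ *ambiguous for $i$* if some $y'\in\{0,1\}^S$ satisfies

$$
\Big\|\sum_{j\in S}(y'_j-y_j)\mathbf a_{ij}\Big\|_\infty\le\zeta
\qquad\text{and}\qquad\sum_{j\in S}(y'_j-y_j)A_{ij}\ne0 .
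$$

Call $S$ *bad for $i$* if at least a fraction $1/(2m)$ of all $y$ are ambiguous.

There cannot be $\lceil32m(\varepsilon n+G)\rceil$ disjoint bad sets. If there were, the number on which $z$ is ambiguous would be a sum of independent indicators with mean at least $16(\varepsilon n+G)$. By the Chernoff bound, it would exceed $8\varepsilon n$ except with probability $e^{-2G}\le2^{-G-2}$. Some anchored $z$ with the fixed transcript would then have more than $4\varepsilon n$ disjoint modifications that change $\mathrm{HP}_i$ by nonzero integers of the same sign. Applying all of them contradicts Lemma C.1.

Add a maximal disjoint family of bad sets to $E_i^0$. We obtain a set $E_i$ of at most $Cm^2B^4\varepsilon n$ positions such that no $m$-set disjoint from $E_i$ is bad for $i$.

### C.3 The Counting Argument

Extend the matrices $M^{h,e}$ to $\Omega\times\Omega$ so that they are constant on pairs of pixels. Let $E$ be the union of $\{|t|\le4/\sqrt n\}$ and the pixel pairs $(i,j)$ with $j\in E_i$. Outside $E$, moving both points to their pixel corners preserves the sign of $t$. Since $\varepsilon\ge1/n$,

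$$
|E|\le Cm^2B^4\sqrt\varepsilon .\tag{8}
$$

Suppose $E$ meets the hypothesis of Proposition 3.2 with $J=2H$, rank $r+1$ and $T=\log(4m/\zeta)$. We obtain rows $i_1,\dots,i_m$ and columns $S=\{j_1,\dots,j_m\}$ with $A_{i_kj_l}=\mathbf 1[k\le l]$. In particular, this submatrix is invertible and the columns are distinct. The set $S$ avoids every $E_{i_k}$.

On this submatrix, each $M^{h,e}$ is either everywhere below $-T$ or everywhere in $[-T',0]$, where $T'=(3r+3)^{r+1}T$. In the first case, approximate its entrywise exponential by zero. In the second, use the Taylor polynomial of degree $\lceil8T'\rceil$. Either way the error is at most $e^{-T}$, and counting monomials bounds the rank by $(10T')^{r+1}$.

Let $\mathbf A$ be the matrix whose $l$-th column stacks $\mathbf a_{i_1j_l},\dots,\mathbf a_{i_mj_l}$. Its entries have magnitude at most 2. It is entrywise within $2e^{-T}=\zeta/(2m)$ of a matrix $\widetilde{\mathbf A}$ of rank at most

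$$
R=2H(w+1)(10T')^{r+1}.
$$

The vectors $\widetilde{\mathbf A}y$, for $y\in\{0,1\}^S$, lie in a sup-norm ball of radius $3m$ in a space of dimension at most $R$. By the standard volume bound, this ball splits into at most $(1+24m/\zeta)^R\le2^{5RT}$ cells of diameter at most $\zeta/2$. If $y$ and $y'$ land in the same cell, then $\|\mathbf A(y-y')\|_\infty\le\zeta$.

Since $S$ is bad for none of the $m$ rows, at least half of all $y$ are ambiguous for none of them. Such a $y$ is alone in its cell, because $(A_{i_kj_l})$ is invertible. Hence $m-1\le5RT$.

But $T\le CC_2B^3$, so $5RT\le(CC_2)^{r+2}B^{Cr^2}$. For a large absolute $C_2$, this contradicts $m=B^{C_2r^2}$.

The hypothesis of Proposition 3.2 therefore fails, and (8) gives

$$
Cm^2B^4\sqrt\varepsilon>\big(4H(r+1)m\big)^{-CH(r+1)^2}.
$$

Taking logarithms yields $\log(1/\varepsilon)\le CHr^4\log B$. ∎

## D Proof of Theorem 3.1(b)

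After rescaling and absorbing the bias, the target logits are $u_j=\langle\mathbf q,\mathbf k_j\rangle$ with $\mathbf k_j\in[-1,1]^{d+1}$ and $\|\mathbf q\|_1\le U=(d+1)n^{2d}$. The partial fraction expansion of $\tanh$ gives

$$
\sigma(u)=\frac12+\sum_{k\ge1\text{ odd}}\frac{2u}{u^2+\pi^2k^2}
=\frac12+u\int_0^\infty e^{-\lambda u^2}\omega(\lambda)\,d\lambda,
\qquad\omega(\lambda)=2\sum_{k\ge1\text{ odd}}e^{-\pi^2k^2\lambda}.
$$

Here $\int\omega=1/4$, $\omega(\lambda)\le\lambda^{-1/2}$, and $\int_x^\infty\omega\le e^{-x}$. Put $\zeta=1/(10n^2U)$. The mass of $\omega$ outside $[\zeta^2,1/\zeta]$ is at most $3\zeta$.

Let $S=B^{1/(2d+6)}\ge\log n$. Cover $[\zeta^2,1/\zeta]$ by $O_d(\log n/\log B)$ consecutive intervals $[\Lambda/S,\Lambda]$ with $\Lambda\le1/\zeta$. For $\lambda$ in such an interval,

$$
e^{-\lambda u^2}=e^{-\Lambda u^2}\sum_{l\ge0}\Big(1-\frac\lambda\Lambda\Big)^l\frac{(\Lambda u^2)^l}{l!}.
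$$

Keeping the terms with $l<\ell=\lceil S\log(1/\zeta)\rceil$ causes error at most $(1-1/S)^\ell\le\zeta$, for every real $u$. Integrating against $u\,\omega(\lambda)$ gives polynomials $P_\Lambda$ of degree less than $2\ell$ with

$$
\Big|\sigma(u)-\frac12-\sum_\Lambda P_\Lambda(u)e^{-\Lambda u^2}\Big|\le4U\zeta=\frac{2}{5n^2}\qquad(|u|\le U).\tag{9}
$$

For each $\Lambda$, make one softmax call with query $-\Lambda\,\mathbf q\otimes\mathbf q$ and keys $\mathbf k_j\otimes\mathbf k_j$. As values, use $\mathbf v_j$ times every monomial in $\mathbf k_j$ of degree less than $2\ell$. The logits are $-\Lambda u_j^2$, so $\sum_jP_\Lambda(u_j)e^{-\Lambda u_j^2}\mathbf v_j$ is a linear function of $e^LO$. Its coefficients depend only on $\mathbf q$ and $\Lambda$, and their magnitudes sum to $n^{O_d(\ell)}$. One more call, with zero query, gives $\frac12\sum_j\mathbf v_j$.

As $e^L\le n$, precision $p=O_d(\ell\log n)$ keeps the total effect of perturbations below $1/(2n)$. Summing (9) over the tokens adds at most $2/(5n)$. Finally, $w\le d(2\ell)^{d+1}$, so the size is at most $(S\log n)^{d+3}\le B$ for large $n$. ∎

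## E Proof of Theorem 3.3

### E.1 The Lower Bound

Fix the query position $i=1$. Put $\zeta=2^{-p}/n$, and let $G$ be the least integer with $2^G>(2n/\zeta)^{hw}$. Then $G=O(hw(p+\log n))$.

We maintain an affine map $\Psi:\{0,1\}^{2m}\to\{0,1\}^n$, with first coordinate zero, that has two properties:

- One sequence of answers to the rounds so far is legal for every input $\Psi(y)$.
- If $y\ne0$, then $\Psi(y)\ne0$ and $\mathrm{LAST}(\Psi(y))=\mathrm{LAST}(y)$.

Initially $m=\lfloor n/2\rfloor-1$ and $\Psi(y)=(0,0,y)$, padded with a zero if needed.

Consider the next round, and suppose $m\ge4G$. Its queries are fixed, so its exact answers form an affine function $\mathbf a_0+\sum_ly_l\mathbf a_l$ with values in $[-n,n]^{hw}$. A *relation* is a nonzero $\delta\in\{0,\pm1\}^{2m}$ with $\|\sum_l\delta_l\mathbf a_l\|_\infty\le\zeta$. By the pigeonhole principle, any $G$ variables support a relation.

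Group the variables into consecutive pairs. Form $4G$ consecutive blocks of $\lfloor m/4G\rfloor$ pairs each. A *thread* is the set of $4G$ variables occupying the same place in each block. Call a variable *dependent* if it is the last nonzero coordinate of a relation supported on its thread.

Each thread has fewer than $G$ variables that are not dependent, since otherwise those variables would support a relation. For each pair's place, both variables are therefore dependent in at least half of the blocks. By averaging, in some block at least half of the pairs have both variables dependent. These pairs, in order, become the new variables $y'$. Their number is

$$
m'\ge\tfrac12\lfloor m/4G\rfloor\ge m/(16G).
$$

For each new variable $y'_l$, choose a relation $\delta$ on its thread that ends there with entry $+1$. Set that thread to $\max(-\delta,0)+y'_l\delta$, which is a Boolean vector. Set all remaining variables to zero.

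This defines $y$ as an affine function of $y'$. The chosen block contains $y'$ on the selected pairs and zeros elsewhere, and everything after it is zero. So $\mathrm{LAST}(y)=\mathrm{LAST}(y')$ for $y'\ne0$. The exact answers differ from those at $y'=0$ by at most $n\zeta=2^{-p}$. Both properties are preserved.

If $\lfloor n/2\rfloor-1\ge(16G)^D$, a pair survives all $D$ rounds. Two inputs with opposite values of $\mathrm{LAST}$ then share a legal run, which is impossible. Hence $G\ge cn^{1/D}$. ∎

### E.2 The Upper Bound

The target logits lie in $[-U,U]$ with $U=dn^{2d}$. Let $u^*$ be their maximum. A call with bias $-\tau$ and all values 1 returns $\sum_j\sigma(u_j-\tau)$. This is at least $1/2$ if $u^*\ge\tau$, and at most $1/8$ if $u^*\le\tau-\log(8n)$.

Mark $\tau$ *low* if the perturbed answer is at least $1/4$, and *high* otherwise. For $p\ge4$, low implies $u^*\ge\tau-\log(8n)$, and high implies $u^*\le\tau$.

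Starting from $[-U,U]$, maintain an interval $[\tau_-,\tau_+]$ with

$$
\tau_--\log(8n)\le u^*\le\tau_+ .
$$

In each round, test $h$ equally spaced interior points, treating $\tau_-$ as low and $\tau_+$ as high. Keep a subinterval running from a low point to an adjacent high one. After $\lceil\log(2U)/\log h\rceil$ rounds, its length is at most 1.

Make a final call with bias $-\tau_+-2\log n$ and values $(\mathbf v_j,1)$. Its weights are proportional to $e^{u_j}$ up to factors in $[1-n^{-2},1]$, and their sum is at least $cn^{-3}$. At precision $O_d(\log n)$, dividing by the last coordinate gives the softmax output to error $1/n$. ∎
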